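# Exact Duality over Closed Convex Sets: The Number of Multipliers

Claude

*Autonomous unpublished manuscript*

The duality gap of linear programs with $m$ equations can be removed, over all closed convex sets at once, by a convex Lagrangian (defined below) with $m^2/2+O(m^{5/3})$ multipliers. This is asymptotically half the worst-case number used by facial reduction. Every such Lagrangian needs $m^2/2+\Omega(m^{3/2})$ multipliers. Applications to conic and convex programming follow.

## INTRODUCTION

Let $K\subset R^n$ be a closed convex set containing $0$, and let $K^*_{-1}=\{z:(z,x)\ge -1\text{ for all }x\in K\}$. For $A\in R^{m\times n}$, $b\in R^m$, $c\in R^n$, Ben-Israel, Charnes and Kortanek [1] classified the duality states of the pair

$$\text{(I)}\qquad \sup\,(c,x)\quad\text{s.t.}\quad Ax=b,\quad x\in K,$$

$$\text{(II)}\qquad \inf\,(b,y)+\eta\quad\text{s.t.}\quad A^Ty-c\in\eta K^*_{-1},\quad \eta\ge0 .$$

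Even in their state 1, where both problems are consistent, the optimal values $s(I)$ and $i(II)$ may differ. Problem (II) has $m$ *multipliers*, that is, variables which are multiplied by the data. We ask how many are needed to remove the gap while keeping the dual a convex program.

The known gap-free duals are closely tied to the facial reduction of Borwein and Wolkowicz [3]. They include Ramana's dual for semidefinite programs [14, 13], the extended duals of Pataki [11] and of Liu and Pataki [9], and Hu's dual for second-order cone programs [7]. In equality form they use one vector in $R^m$ for each reduction step, and one more for the objective. In the worst case this makes $m^2+O(m)$ multipliers. The number of steps cannot be reduced substantially [12], but this does not by itself bound the number of multipliers.

We consider the duals

$$(\text{II}.\ell)\qquad \inf_{y\in R^p}\ \sup_{x\in K}\ \{(c,x)+\ell(y,Ax-b)\},$$

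where $\ell$ is a *convex Lagrangian*: an extended-valued convex function of expressions that are affine in $y$ and affine in $Ax-b$, with $\ell(y,0)\ge0$. No continuity, closedness or algebraicity of $\ell$ is assumed. Both (II) and the facial reduction dual have this form. Let $P(m)$ be the least $p$ for which a single $\ell$ gives the value $s(I)$ for all $K,A,b,c$. Theorem 4 states that

$$\tfrac12m^2+\tfrac1{21}m^{3/2}-2m\ \le\ P(m)\ \le\ \tfrac12m^2+11m^{5/3}.$$

Thus almost half of the multipliers of facial reduction can be saved when $m$ is large. On the other hand, the orthonormalized reduction directions form a family of dimension $m(m-1)/2$, so counting parameters would suggest $m^2/2+O(m)$. The lower bound shows that convex Lagrangians cannot achieve this. The exact order of the second term is left open.

The proof passes to an equivalent question about linear spaces of matrices (Theorem 1), which is treated in Theorems 2 and 3. Theorem 5 shows that the leading term $m^2/2$ is also necessary for duals designed for one particular set $K$, provided that they are linear programs over closed convex sets with coefficients affine in the data.

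## Notations and Definitions

For a vector $z$, we write $z\succ0$ if $z\neq0$ and its first nonzero coordinate is positive, and $z\succeq0$ if $z\succ0$ or $z=0$. A function with values in $[-\infty,\infty]$ is *convex* if its epigraph is convex. If such a function is finite at an interior point of its effective domain, then it has a subgradient there [15, Theorems 7.2 and 23.4]. If (I) is inconsistent, $s(I)=-\infty$.

DEFINITIONS. (i) A *convex Lagrangian with $p$ multipliers* is a function
$$\ell(y,r)=\varphi(B(y,r)),\qquad y\in R^p,\ r\in R^m,$$
such that $\ell(y,0)\ge0$ for all $y$. Here $B$ maps into a finite-dimensional space and is affine in each argument, and $\varphi$ is convex.

The value of $(\text{II}.\ell)$ is denoted by $i(\ell)$, and always $i(\ell)\ge s(I)$. For $\ell(y,r)=-(y,r)$ we get $i(\ell)=i(II)$.

(ii) $\ell$ is *exact* if $i(\ell)=s(I)$ for every problem (I) with $m$ equations. $P(m)$ is the least number of multipliers of an exact convex Lagrangian.

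(iii) A *chain* is a matrix $U=(u_1,\dots,u_f)$ with orthonormal columns in $R^m$, where $0\le f\le m$. A matrix $Y\in R^{m\times N}$ *generates* $U$ if the Gram–Schmidt process, applied to the columns of $Y$ from left to right, produces $U$. Columns that depend on their predecessors are discarded. The column that produces $u_\lambda$ is the $\lambda$-th *pivot*.

(iv) A linear space $V\subset R^{m\times N}$ is *universal* if every chain is generated by some $Y\in V$. The least dimension of a universal space, over all $N$, is $\mu(m)$.

We shall use the fact that

$$Y\text{ generates }U\quad\text{iff}\quad \{r:Y^Tr\succ0\}=\{r:U^Tr\succ0\}.\tag{1}$$

Indeed, let $Y$ generate $U$. Then $Y^Tr=0$ iff $U^Tr=0$. If $u_\lambda$ is the first column of $U$ not orthogonal to $r$, then the $\lambda$-th pivot is the first such column of $Y$, and the two inner products have the same sign. Conversely, the cone $\{r:U^Tr\succ0\}$ determines $U$: the vector $u_1$ is the inner normal of its closure, and one continues within $u_1^\perp$.

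## 1. Chains and the Associated Sets $K_f$

The first lemma is lexicographic separation [8], in a form suited to facial reduction.

LEMMA 1. *Let $G$ be a convex subset of a Euclidean space. There is a chain $U$ in that space such that $U^Tr\succeq0$ for all $r\in G$, and such that for $H=\{r:U^Tr=0\}$ either $H=\{0\}$ or $G\cap H$ is a neighborhood of $0$ in $H$.*

*Proof.* Begin with the empty chain. While neither alternative holds, there is a unit vector $u\in H$ with $(u,r)\ge0$ on $G\cap H$. Append it to the chain. This lowers $\dim H$, so the process ends. Q.E.D.

We next construct problems that force a prescribed chain. The nested square roots below play the role of the staircase patterns in [12]. For $1\le f\le m$, let $K_f$ consist of the points $(x,\xi,t)\in R^m\times R\times R$ with

$$t\ge0,\qquad x_j+q_{j-1}\ge0\quad(j=1,\dots,f),\qquad \xi\le\min\{1,q_f\},$$

where

$$q_0=0,\qquad q_j=\sqrt{t\,(x_j+q_{j-1})}.\tag{2}$$

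LEMMA 2. *$K_f$ is a closed convex set containing $0$. A pair $(x,\xi)$ extends to a point of $K_f$ iff*

$$(x_1,\dots,x_f)\succ0,\ \ \xi\le1,\qquad\text{or}\qquad (x_1,\dots,x_f)=0,\ \ \xi\le0 .$$

*Proof.* The geometric mean is continuous, concave and nondecreasing on $R^2_+$. By induction, $q_j$ is continuous and concave on the closed convex set given by $t\ge0$ and the first $j$ inequalities $x_i+q_{i-1}\ge0$. This proves the first statement.

If $x_1=\dots=x_{i-1}=0$, then $q_0=\dots=q_{i-1}=0$. This forces $x_i\ge0$ when $i\le f$, and $\xi\le0$ when $i=f+1$. If moreover $i\le f$ and $x_i>0$, then $q_i,\dots,q_f$ are defined for large $t$ and tend to $\infty$ with $t$. Q.E.D.

Given a chain $U$ with $f\ge1$ columns, complete it to an orthogonal matrix $Q$. Its *test problem* is

$$\sup\ \xi\quad\text{s.t.}\quad Qx=0,\quad (x,\xi,t)\in K_f.\tag{3}$$

The residual $r=Qx$ satisfies $U^Tr=(x_1,\dots,x_f)$. By Lemma 2, $s(I)=0$, while $\xi=1$ is possible with arbitrarily small residuals. Since $y=0$, $\eta=1$ is feasible in (II), the problem is in state 1 with $i(II)=1$.

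## 2. The Equivalent Problem for Spaces of Matrices

With a linear space $V\subset R^{m\times N}$ associate the multipliers $(Y,y)\in V\times R^m$ and the function

$$\ell_V((Y,y),r)=\begin{cases}-\infty,& Y^Tr\succ0,\\ -(y,r),& Y^Tr=0,\\ +\infty,&\text{otherwise.}\end{cases}$$

As a function of $(z,\zeta)=(Y^Tr,(y,r))$, it has the convex epigraph $\{(z,\zeta,\eta):(z,\zeta+\eta)\succeq0\}$. Hence $\ell_V$ is a convex Lagrangian.

Lexicographic multipliers and extended linear functions of this kind are known [10, 4], and $V=R^{m\times m}$ gives the facial reduction dual. The next theorem shows that no other convex Lagrangian can do much better than the best $\ell_V$.

THEOREM 1. (a) *If $V$ is universal, then $\ell_V$ is exact, and $i(\ell_V)$ is attained when $s(I)$ is finite. This holds for every convex set $K$.*

(b) *If a convex Lagrangian with $p$ multipliers has $i(\ell)<1$ for all test problems (3), then there is a universal space of dimension at most $p+1$.*

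*Proof.* (a) Apply Lemma 1 to $G=AK-b$, and let $Y\in V$ generate the resulting chain. By (1), $\ell_V=-\infty$ at all residuals $r\in G\setminus H$.

If (I) is inconsistent, then $0\notin G$. Hence $H=\{0\}$ and $i(\ell_V)=-\infty$. If $s(I)=\infty$, there is nothing to prove.

Let $s(I)$ be finite, and consider on $H$ the concave function
$$v(r)=\sup\{(c,x):x\in K,\ Ax-b=r\}.$$
It is finite at $0$, which is interior to its domain relative to $H$. So there is a $y$ with $v(r)\le s(I)+(y,r)$ on $H$. The pair $(Y,y)$ then has dual objective value $s(I)$.

(b) Put $\tilde y=(1,y)\in R^{p+1}$. Since $B(y,r)$ is an affine function of $(y,\tilde yr^T)$, we can write $\ell(y,r)=\varphi_1(y,\tilde yr^T)$ with $\varphi_1$ convex. For $Z\in R^{(p+1)\times m}$ let $\psi(Z)=\inf_y\varphi_1(y,Z)$. Then $\psi$ is convex, and
$$\psi(0)\ge0,\qquad \psi(\tilde yr^T)\le\ell(y,r).$$

Apply Lemma 1, with the trace inner product, to $G=\{Z:\psi(Z)<\infty\}$. We obtain matrices $B_1,\dots,B_N$ with orthogonal complement $H$. There is also a matrix $B_0$ with

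$$\psi(Z)\ge(B_0,Z)\qquad(Z\in H).\tag{4}$$

Indeed, take $B_0=0$ if $H=\{0\}$, and a subgradient of $\psi|_H$ at $0$ otherwise. Define
$$V=\{(B_1^Tv,\dots,B_N^Tv):v\in R^{p+1}\}.$$

The empty chain is generated by $0$. Let $U$ be a nonempty chain. Choose $y$ whose dual objective value in (3) is at most a real number $\theta<1$, and let $Y\in V$ correspond to $v=\tilde y$. The coordinates of $Y^Tr$ are the numbers $(B_i,\tilde yr^T)$.

By Lemma 2, $U^Tr\succeq0$ implies $\tilde yr^T\in G$, and hence $Y^Tr\succeq0$. There are two cases.

(i) $U^Tr=0$. The preceding implication applies to both $r$ and $-r$, so $Y^Tr=0$.

(ii) $U^Tr\succ0$. If $Y^Tr=0$, then $\tilde yr^T\in H$. Lemma 2 and (4) then give $1+\tau(B_0,\tilde yr^T)\le\theta$ for all $\tau>0$, which is false for small $\tau$. Hence $Y^Tr\succ0$.

The remaining vectors $r$ are covered by changing sign. By (1), $Y$ generates $U$. Q.E.D.

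To construct a small universal space we allow somewhat more than $m$ columns, so that a few of them can be passed over. Condition (5) below is a variant of the subspace design property used in coding theory [6].

THEOREM 2. $\ \mu(m)\le \tfrac12m^2+5m\lceil m^{2/3}\rceil$.

*Proof.* Put $w=\lceil m^{2/3}\rceil\le m$ and $T=\lceil m/w\rceil$. For $\nu=0,\dots,T$ put
$$k_\nu=\min\{m,\ m-(\nu-1)w\},\qquad p_\nu=wk_\nu+w^2 .$$
Consider linear maps $M_\nu:R^{m\times w}\to R^{p_\nu}$. Given an orthonormal basis $u_1,\dots,u_m$, let $e_\nu$ be the dimension of the space of matrices in $\ker M_\nu$ whose columns lie in the span of the last $k_\nu$ basis vectors.

(i) *The maps can be chosen so that*

$$e_0+\dots+e_T<w\quad\text{for every orthonormal basis.}\tag{5}$$

Fix the basis. Then $e_\nu$ is the nullity of $M_\nu$ on a fixed space of dimension $wk_\nu$. The maps with this nullity form a set of codimension
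$$e_\nu(p_\nu-wk_\nu+e_\nu)\ge e_\nu w^2 .$$
So the tuples $(M_\nu)$ that violate (5) for this basis have codimension at least $w^3\ge m^2$.

The violating pairs (basis, tuple) form a semialgebraic set, and the bases form a manifold of dimension $m(m-1)/2<m^2$. Hence the tuples that violate (5) for some basis form a semialgebraic set of positive codimension [2]. Choose a tuple outside it.

Let $V$ consist of the block matrices $(Y_0,\dots,Y_T)$ with $Y_\nu\in(\ker M_\nu)^\perp$. We have
$$wk_0+wk_1=2mw,\qquad \sum_{\nu\ge2}wk_\nu\le\int_0^m(m-\tau)\,d\tau=\tfrac12m^2,\qquad (T+1)w^2\le3mw .$$
Therefore $\dim V\le\sum p_\nu\le\frac12m^2+5mw$.

(ii) *$V$ is universal.* Complete a given chain $(u_1,\dots,u_f)$ to an orthonormal basis. We choose the blocks successively, so that $(Y_0,\dots,Y_{\nu-1})$ generates $(u_1,\dots,u_g)$, where $g\le f$ and

$$g=f\qquad\text{or}\qquad g\ge\nu w-(e_0+\dots+e_{\nu-1}).\tag{6}$$

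Initially $g=0$. If $g=f$, take $Y_\nu=0$. Otherwise (5) and (6) give $m-g\le k_\nu$.

Put $a(s)=\min\{f,\ g+\max(s,0)\}$. For $j\ge0$ let $E_j\subset R^{m\times w}$ consist of the matrices whose $i$-th column is orthogonal to $u_1,\dots,u_{a(i-j)}$, for every $i$. These spaces increase with $j$, and $\dim(E_j\cap\ker M_\nu)\le e_\nu$. Hence, for some $j\le e_\nu$,

$$E_j\cap\ker M_\nu=E_{j+1}\cap\ker M_\nu.\tag{7}$$

Let $Y^*$ have $i$-th column $u_{g+i-j}$ if $1\le i-j\le f-g$, and $0$ otherwise. Then $Y^*\perp E_j$. By (7),
$$Y^*\in(E_{j+1}\cap\ker M_\nu)^\perp=E_{j+1}^\perp+(\ker M_\nu)^\perp .$$
Choose $Y_\nu\in(\ker M_\nu)^\perp$ with $Y_\nu-Y^*\in E_{j+1}^\perp$. Its $i$-th column lies in

- $\operatorname{span}(u_1,\dots,u_g)$, if $i\le j$;
- $u_{g+i-j}+\operatorname{span}(u_1,\dots,u_{g+i-j-1})$, if $1\le i-j\le f-g$;
- $\operatorname{span}(u_1,\dots,u_f)$, otherwise.

Appending $Y_\nu$ therefore replaces $g$ by $\min\{f,g+w-j\}$, and (6) is preserved. After the last block, the second alternative in (6) would give $g>Tw\ge m$. So $g=f$. Q.E.D.

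The lower bound shows that spare columns are unavoidable, and that each of them has a cost. For a universal space $V\subset R^{m\times N}$ and a subspace $F\subset R^m$, define

$$V_F=\{Y\in V:\text{all columns of }Y\text{ lie in }F\},$$
$$R_F=\operatorname{span}\{Y^Tz:Y\in V_F,\ z\in F\},\qquad \sigma(F)=\dim R_F-\dim F .$$

Thus $R_F$ is the span of all rows of all matrices in $V_F$. Since $V_F$ contains a matrix of rank $\dim F$, we have $\sigma(F)\ge0$.

LEMMA 3. *There are subspaces $F_0\subset\dots\subset F_m$, with $\dim F_f=f$, such that*
$$\dim V\ge\tfrac12m(m-1)+\sum_{f=0}^{m-1}\sigma(F_f).$$

*Proof.* Let $F_f$ be the orthogonal complement of the last $m-f$ columns of an invertible matrix $C$. Then $V_{F_f}$ is the kernel of a linear map on $V$ whose entries are linear in $C$. For $C$ outside the zero set of a nonzero polynomial, each $\dim V_{F_f}$ is therefore minimal among all $f$-dimensional subspaces. Fix such a $C$.

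For $z\in F_{f+1}$ define $L_z:V_{F_{f+1}}\to R^N$ by $L_zY=Y^Tz$. If $z\neq0$, its kernel is $V_{F_{f+1}\cap z^\perp}$. Let $u$ be a unit normal of $F_f$ in $F_{f+1}$. By the choice of $C$, the map $L_u$ has the largest rank among the maps $L_z$.

We now use a standard argument for spaces of bounded rank (cf. Flanders [5]) to show that
$$L_z(\ker L_u)\subset\operatorname{im}L_u .$$
Suppose that $L_uY=0$ and $L_zY\notin\operatorname{im}L_u$. Let $L_uY_1,\dots,L_uY_\rho$ be a basis of $\operatorname{im}L_u$. For small $\tau\ne0$, the vectors $L_{u+\tau z}Y_i$ together with $\tau^{-1}L_{u+\tau z}Y=L_zY$ are independent. This contradicts the maximality of the rank.

Since $\ker L_u=V_{F_f}$, it follows that $R_{F_f}\subset\operatorname{im}L_u$. Hence
$$\dim V_{F_{f+1}}-\dim V_{F_f}\ge f+\sigma(F_f).$$
Sum over $f$. Q.E.D.

LEMMA 4. *Let $d\ge0$ be an integer and $k=3d+1$. Let $F'\subset F$ be subspaces with $\dim F=f\ge15(d+1)^2$ and $\dim F'=f-k$. Then $\sigma(F)>d$ or $\sigma(F')>d$.*

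*Proof.* Suppose that both numbers are at most $d$. We construct a chain that is not generated.

(i) *Removal of columns.* Delete each column index whose coordinate functional on $R_F$ is a combination of the earlier ones. In every $Y\in V_F$ such a column depends on its predecessors, so the chain generated by $Y$ is unchanged. The deletion is injective on $R_F\supset R_{F'}$, so their dimensions are unchanged too. Working only with $V_F$, we may thus assume that
$$N=f+\sigma(F)\le f+d .$$

(ii) *Relations among columns.* The space $\Gamma=R_{F'}^\perp\subset R^N$ has dimension
$$\sigma(F)+k-\sigma(F')\ge\sigma(F)+2d+1 .$$
The last nonzero coordinates of the nonzero vectors in $\Gamma$ occupy exactly $\dim\Gamma$ different positions. At most $\sigma(F)$ of these exceed $f$.

Taking every second one of the others, we obtain $\gamma_0,\dots,\gamma_d\in\Gamma$ with last nonzero positions $l_0,\dots,l_d\le f$, where $l_{j+1}\ge l_j+2$. The numbers $\lambda_j=l_j-j$ then satisfy
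$$1\le\lambda_0<\dots<\lambda_d\le f .$$

Let $H=F\cap F'^\perp$, so that $\dim H=k$, and let $\Pi$ be the orthogonal projector onto $H$. Put
$$W=\{Y\in V_F:\text{the first }f-k-d-1\text{ columns of }\Pi Y\text{ vanish}\},\qquad S_j=\{Y\gamma_j:Y\in W\}.$$
If $Y\in V_F$ and $\Pi Y=0$, then $Y\in V_{F'}$, and so $Y\gamma_j=0$. Thus on $V_F$ the vector $Y\gamma_j$ is a linear function of $\Pi Y$. For $Y\in W$, the matrix $\Pi Y$ is supported on a fixed set of at most $k+2d+1$ columns, each of which lies in $H$. Hence

$$\dim S_j\le k(k+2d+1).\tag{8}$$

(iii) *The chain.* Since $f\ge15d^2+15d+4$, we have
$$\dim F'=f-k>k(k+2d+1)+d .$$
By (8), we can successively choose orthonormal vectors $z_0,\dots,z_d\in F'$ with $z_j\perp S_j$.

Form an orthonormal basis $U=(u_1,\dots,u_f)$ of $F$ as follows. Put $u_{\lambda_j}=z_j$. Place an orthonormal basis of $H$ in $k$ unused positions among the last $k+d+1$. Complete the basis arbitrarily.

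(iv) *The contradiction.* Let $Y\in V$ generate $U$. Then $Y\in V_F$, and for $i\le f$ its $i$-th column lies in $\operatorname{span}(u_1,\dots,u_i)$. By the placement of $H$, we have $Y\in W$.

Let $\pi(\lambda)$ be the position of the $\lambda$-th pivot. The difference $\pi(\lambda)-\lambda$ is nondecreasing and lies between $0$ and $N-f\le d$. So $j\mapsto\pi(\lambda_j)-\lambda_j$ is a nondecreasing map of $\{0,\dots,d\}$ into itself, and it has a fixed point $j$. For this $j$ we have $\pi(\lambda_j)=l_j$.

Consequently $z_j=u_{\lambda_j}$ is orthogonal to the columns of $Y$ before position $l_j$, but not to column $l_j$. As $l_j$ is the last nonzero position of $\gamma_j$, we get $(z_j,Y\gamma_j)\ne0$. This contradicts $Y\gamma_j\in S_j$ and $z_j\perp S_j$. Q.E.D.

THEOREM 3. $\ \mu(m)\ge\tfrac12m(m-1)+\tfrac13m\lfloor\sqrt{m/45}\rfloor$.

*Proof.* Let $h=\lfloor\sqrt{m/45}\rfloor$. For $h=0$, Lemma 3 suffices. Otherwise apply Lemma 4, with $d=h-1$, to the subspaces of Lemma 3. This gives
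$$\sigma(F_f)+\sigma(F_{f-k})\ge h\qquad(15h^2\le f\le m-1).$$
There are at least $2m/3$ such inequalities, and each $\sigma(F_f)$ occurs in at most two of them. Hence $\sum_{f<m}\sigma(F_f)\ge mh/3$. Q.E.D.

## 3. The Number of Multipliers

THEOREM 4. *For every $m\ge1$, the least number of multipliers of an exact convex Lagrangian satisfies*
$$\tfrac12m^2+\tfrac1{21}m^{3/2}-2m\ \le\ P(m)\ \le\ \tfrac12m^2+11m^{5/3}.$$
*Furthermore,*

(a) *the upper bound is met by a Lagrangian whose dual value is attained whenever $s(I)$ is finite;*

(b) *for every convex Lagrangian with fewer multipliers than the lower bound, there is a problem in state 1, over one of the sets $K_f\subset R^{m+2}$, with $s(I)=0$ and $i(\ell)\ge i(II)=1$.*

*Proof.* Theorem 1 gives $\mu(m)-1\le P(m)\le\mu(m)+m$. Apply Theorems 2 and 3, using $\lceil m^{2/3}\rceil\le2m^{2/3}$ and $3\sqrt{45}<21$. Statements (a) and (b) follow from the corresponding parts of Theorem 1. Q.E.D.

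*Remark 1.* By (b), the lower bound applies to any convex Lagrangian that merely narrows every gap in state 1. It does not require dual attainment, or any behavior in the other ten states of [1].

*Remark 2.* The space in Theorem 2 depends only on $m$, and its matrices have $m+O(m^{2/3})$ columns. Almost every choice of the maps $M_\nu$ works, and they can be taken rational. We do not give an explicit choice. The saving over $m^2$ is asymptotic.

A Lagrangian treats all sets $K$ by one formula. The next theorem allows a dual designed for a single set. Fix $K$ and $c$, and consider

$$\inf\ (e,v)+e_0\quad\text{s.t.}\quad Mv=h,\quad v\in D,\tag{9}$$

where $D$ is an arbitrary closed convex set of any finite dimension, and $M,h,e,e_0$ are affine functions of $(A,b)$. The multipliers of (9) are the coordinates of $v$ whose coefficients in $M$ or $e$ depend on $(A,b)$. The other variables are not counted.

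With the functions (2), let
$$\hat K=\{(x,z,\xi,t):(x,\xi,t)\in K_m,\ |z_j|\le q_j\ \ (j=1,\dots,m)\}\subset R^{2m+2}.$$
This set is closed, convex and semialgebraic.

THEOREM 5. *Consider the problems (I) over $\hat K$ with $m$ equations and objective $\xi$. Suppose that the value of (9) is always at least $s(I)$, and is less than $1$ whenever $s(I)=0$ and $i(II)=1$. Then (9) has at least $m(m-1)/2$ multipliers.*

*Proof.* Consider equations $G(x+Lz)=0$, where $G$ and $L$ are $m\times m$ and $G$ is invertible. As for (3), $i(II)=1$. If $x\succ0$ has its first nonzero coordinate at $i$, then $z_1=\dots=z_{i-1}=0$, while $z_i,\dots,z_m$ can take any values when $t$ is large. This has two consequences.

(i) If $L$ is strictly lower triangular, the $i$-th equation of $x+Lz=0$ excludes such an $x$. So $x=0$ and $s(I)=0$.

(ii) If some $L_{ii}\ne0$, let $z$ be plus or minus the $i$-th unit vector, with the sign chosen so that $x=-Lz\succ0$. This shows that $s(I)=1$.

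For $X$ strictly upper triangular, let $A_X$ be the system with $G=I+X$ and $L=X^T$. These systems have $s(I)=0$, and they depend on $n_0=m(m-1)/2$ parameters.

For $X\ne X'$, put $\bar X=(X+X')/2$ and $\Delta=X-X'$. The system $(A_X+A_{X'})/2$ has
$$G=I+\bar X,\qquad L=\bar X^T+\tfrac14G^{-1}\Delta\Delta^T .$$
Let $i$ index the last nonzero row of $\Delta$. Since $G^{-1}$ is upper triangular with unit diagonal, $L_{ii}=\frac14(\Delta\Delta^T)_{ii}>0$. The midpoint system thus has $s(I)=1$.

Let (9) have $p$ multipliers. For an integer $\nu\ge1$, let $\Phi_\nu(X)\subset R^p$ consist of the multiplier parts of those points $v$ that are feasible for $A_X$, have $\|v\|\le\nu$, and have objective value at most $1-1/\nu$. The map $\Phi_\nu$ is bounded, has convex values, and has a closed graph.

For fixed multipliers, the equations and objective of (9) are jointly affine in the data and the other variables. A common point of $\Phi_\nu(X)$ and $\Phi_\nu(X')$ would therefore give a dual value below $1$ for the midpoint system. Hence these sets are disjoint when $X\ne X'$.

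The closed sets $\{X:\Phi_\nu(X)\ne\varnothing\}$ cover $R^{n_0}$. By Baire's theorem, one of them contains a closed ball, say with center $X_0$ and radius $\epsilon$. For $\|X\|=\epsilon$, strict separation gives $a\in R^p$ with
$$(a,y-y')>0\quad\text{for all }y\in\Phi_\nu(X_0+X),\ y'\in\Phi_\nu(X_0-X).$$
The same $a$ works for all nearby $X$, so a partition of unity gives a continuous choice $a(X)$. Then $a(X)-a(-X)$ is a continuous, odd, nowhere vanishing map from an $(n_0-1)$-sphere into $R^p$. By the Borsuk–Ulam theorem, $p\ge n_0$. Q.E.D.

*Remark 3.* The term of order $m^{3/2}$ has been proved necessary only for convex Lagrangians. For the duals (9), Theorem 5 gives only the leading term.

## 4. Applications

*Conic programming*

For a closed convex cone $K$, the facial reduction cone of Liu and Pataki [9] can be written as
$$\mathrm{FR}_k(K)=\{S\in R^{n\times k}:S^Tx\succeq0\text{ for all }x\in K\}.$$
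Take their extended dual in equality form, and restrict its reduction multipliers to a subspace $V\subset R^{m\times N}$:

$$\inf\,(b,y)\quad\text{s.t.}\quad Y\in V,\quad Y^Tb=0,\quad (A^TY,\ A^Ty-c)\in\mathrm{FR}_{N+1}(K).\tag{10}$$

COROLLARY 1. *Problem (10) has value $s(I)$ for every consistent problem (I) with $m$ equations, over every closed convex cone, iff $V$ is universal. The least dimension of such a $V$ therefore lies between $m^2/2+\Omega(m^{3/2})$ and $m^2/2+O(m^{5/3})$.*

*Proof.* If $x$ is feasible in (I) and $(Y,y)$ is feasible in (10), then $Y^TAx=0$. Hence $(c,x)\le(b,y)$.

*If:* We may assume that $s(I)$ is finite. Take an optimal pair $(Y,y)$ from Theorem 1(a), so that $Y^T(Ax-b)\succeq0$ on $K$. Evaluating at $0$ and at twice a feasible point gives $Y^Tb=0$. On the cone $\{x\in K:Y^TAx=0\}$ we then have
$$(b,y)-(A^Ty-c,x)\le s(I).$$
Hence $(A^Ty-c,x)\ge0$ on that cone, and $(b,y)\le s(I)$.

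*Only if:* Omit the bound $\xi\le1$ from (3). The underlying set becomes a closed convex cone, and still $s(I)=0$. So (10) has a feasible point $(Y,y)$.

Every $r$ with $U^Tr\succeq0$ is a residual, and so $Y^Tr\succeq0$. If $U^Tr=0$, using both $r$ and $-r$ gives $Y^Tr=0$. If $U^Tr\succ0$, then $\xi$ is unbounded above at this residual, which excludes $Y^Tr=0$. By (1), $Y$ generates $U$. Q.E.D.

*Convex programming*

The convex programs of [1, Section 4] have an exact dual with the same multipliers.

COROLLARY 2. *Let $V$ be the space of Theorem 2, let $g:R^n\to R$ be convex, and let $K$ be convex. Then, with no constraint qualification,*
$$\inf\{g(x):Ax=b,\ x\in K\}=\sup_{(Y,y)\in V\times R^m}\ \inf_{x\in K}\ \{g(x)-\ell_V((Y,y),Ax-b)\}.$$
*The right side is a concave maximization in at most $m^2/2+11m^{5/3}$ variables, and its value is attained when finite.*

*Proof.* Apply Theorem 1(a) to the set $\{(x,\xi):x\in K,\ g(x)\le\xi\}$ with objective $-\xi$. Q.E.D.

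## REFERENCES

1. A. BEN-ISRAEL, A. CHARNES, AND K. O. KORTANEK, Asymptotic duality over closed convex sets, *J. Math. Anal. Appl.* **35** (1971), 677–691.
2. J. BOCHNAK, M. COSTE, AND M.-F. ROY, "Real Algebraic Geometry," Springer, Berlin, 1998.
3. J. M. BORWEIN AND H. WOLKOWICZ, Regularizing the abstract convex program, *J. Math. Anal. Appl.* **83** (1981), 495–530.
4. M. DUDÍK, R. E. SCHAPIRE, AND M. TELGARSKY, Convex analysis at infinity: An introduction to astral space, arXiv:2205.03260.
5. H. FLANDERS, On spaces of linear transformations with bounded rank, *J. London Math. Soc.* **37** (1962), 10–16.
6. V. GURUSWAMI AND S. KOPPARTY, Explicit subspace designs, *Combinatorica* **36** (2016), 161–185.
7. H. HU, An exact dual for second-order cone programming using only Lorentz-cone constraints, arXiv:2609.06757.
8. V. KLEE, The structure of semispaces, *Math. Scand.* **4** (1956), 54–64.
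9. M. LIU AND G. PATAKI, Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, *Math. Program.* **167** (2018), 435–480.
10. J.-E. MARTÍNEZ-LEGAZ, Lexicographical order and duality in multiobjective programming, *European J. Oper. Res.* **33** (1988), 342–348.
11. G. PATAKI, Strong duality in conic linear programming: Facial reduction and extended duals, arXiv:1301.7717.
12. G. PATAKI, On positive duality gaps in semidefinite programming, arXiv:1812.11796.
13. G. PATAKI, A combinatorial approach to Ramana's exact dual for semidefinite programming, arXiv:2510.07271.
14. M. V. RAMANA, An exact duality theory for semidefinite programming and its complexity implications, *Math. Program.* **77** (1997), 129–162.
15. R. T. ROCKAFELLAR, "Convex Analysis," Princeton Univ. Press, Princeton, N.J., 1970.
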